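# Convex Optimization with Linearly Correlated Noise: Minimax Rates and Optimal Factorizations

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how fast any algorithm can minimize a smooth convex function when its gradients carry linearly correlated noise. The model is that of Koloskova et al., who analyzed gradient descent in it. Suppose that each noise vector is injected once and then gradually withdrawn, and let $\bar\beta_m$ be the average fraction of it that is present during its first $m$ steps. For $L$-smooth functions, initial distance $D$ and noise level $\sigma$, the minimax error after $T$ queries is, up to absolute constants and the trivial cap $LD^2$,

$$\min_{1\le m\le T}\Big\{\frac{LD^2m^2}{T^2}+\frac{\sigma D\,\bar\beta_m}{\sqrt T}\Big\}.$$

For the noise of anti-correlated perturbed gradient descent this is $\Theta(1/T)$, strictly between the $T^{-2/3}$ rate of gradient descent and the $T^{-3/2}$ rate attainable on quadratics. The lower bound uses independent Gaussian noise that does not depend on the queries, and it extends to every factorization. As an application, we identify a factorization that is optimal in this model at fixed sensitivity.

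## 1 Introduction

Matrix factorization mechanisms for differentially private (DP) training add noise that is correlated across iterations, so that later noise cancels earlier noise [2, 3]. Koloskova, McKenna, Charles, Rush and McMahan [1] extracted from these mechanisms an optimization problem of independent interest. Its two extreme cases are perturbed gradient descent (PGD), which never cancels its noise, and Anti-PGD [4], which cancels it after one step. On smooth convex functions, their bounds give errors $T^{-1/2}$ and $T^{-2/3}$, respectively, after tuning the stepsize.

That analysis fixes the algorithm and varies the noise. The model also defines an oracle, however, and so it raises a second question: *how much is noise cancellation worth to the best algorithm?*

For independent noise, the optimal error is the noiseless optimal error plus the error caused by estimating one gradient from all $T$ samples [10, 11]. We show that this rule fails by a polynomial factor for anti-correlated noise. Our contributions are the following.

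- We prove algorithm-independent lower bounds, and upper bounds, for every factorization. They match up to constants for all Toeplitz noise that is injected once and then withdrawn, and also for tree aggregation and Chess-PGD.
- We construct a smooth convex chain in which each link can be passed only by estimating a hidden direction to constant correlation. This allows the lower bound to use noise that is independent of the queries.
- We optimize the minimax error over all factorizations at fixed sensitivity. A convex combination of the PGD and Anti-PGD matrices is optimal.

Our tight results use the noise assumption of [1], which allows anisotropic noise. For isotropic Gaussian noise, which DP mechanisms use, we prove a weaker lower bound and do not determine the exact rate.

### 1.1 Related Work

**Optimization with correlated noise.** Following [1], Choquette-Choo et al. [6] analyzed the stationary error for mean estimation, linear regression and strongly convex losses. Gu et al. [7] derived curvature-dependent bounds. Orvieto et al. [4] and Lucchi et al. [5] studied anti-correlated and fractional noise as tools for regularization and exploration. These results, including the lower bounds in [6], concern gradient descent. Accelerated methods and lower bounds are known for Markovian noise [12], but they are stated through a mixing time and register no gain from cancellation.

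**Oracle lower bounds.** Our hard function descends from Nemirovski's maximum of linear forms [10], smoothed by infimal convolution as in [13]. Chains whose links are hidden by noise appear in [14, 15]. There the noise depends on the query and erases the next link exactly, which the model of [1] does not permit. Adding a penalty to Nemirovski's function is an idea used for parallel algorithms in [16], and for private oracles by Menart and Nikolov [17]. The latter is the construction closest to ours. It treats non-smooth losses and uses a single subspace penalty. We attach a separate penalty to every link and nest these penalties along the chain.

**Algorithmic tools.** Our upper bound combines known ideas: accelerated stochastic approximation [11], random signs that make exogenous noise unbiased [18], and the triangular averaging weights of sigma-delta conversion [19].

## 2 Background

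Let $S\in\mathbb R^{T\times T}$ be the lower-triangular all-ones matrix. A *factorization* is an identity $S=BC$ with $B,C\in\mathbb R^{T\times T}$ lower triangular, and hence invertible. Let $b_1,\dots,b_T$ be the rows of $B$, and put $b_0=0$. Given a random matrix $Z\in\mathbb R^{T\times d}$ with rows $z_t$, the noise at step $t$ is

$$v_t=(b_t-b_{t-1})^\top Z .$$

This is row $t$ of $C^{-1}Z$. If $G$ is the matrix of gradients, then seeing the first $t$ noisy gradients is equivalent to seeing the first $t$ rows of

$$CG+Z. \tag{1}$$

In single-epoch DP training, $Z$ is scaled by $\operatorname{sens}(C)$, the largest Euclidean norm of a column of $C$ [3].

## 3 Problem Formulation

We keep the noise of [1] and remove the restriction to gradient descent. At step $t=1,\dots,T$, an algorithm chooses any $x_t\in\mathbb R^d$ and receives

$$\tilde g_t=\nabla f(x_t)+v_t .$$

It then outputs a point $\hat x$. It knows $B$ and the parameters $L,D,\sigma>0$ introduced below, and it may use randomness independent of $Z$.

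We call $B$ **anti-correlated** if $B_{ts}=\beta_{t-s}$ with $1=\beta_0\ge\beta_1\ge\dots\ge0$. Here $\beta_k$ is the fraction of a noise vector that remains in the running sum after $k$ steps. We write

$$\bar\beta_m=\frac1m\sum_{k<m}\beta_k .$$

**Example 3.1 (PGD and Anti-PGD).** PGD has $B=S$ and $\bar\beta_m=1$. Anti-PGD has $B=I$, so $v_t=z_t-z_{t-1}$ and $\bar\beta_m=1/m$.

**Example 3.2 (Fractional powers).** For $\alpha\in[0,1]$, the matrix $B=S^{1-\alpha}$ has $\beta_k=\prod_{j=1}^k(1-\alpha/j)$ and $\bar\beta_m=\Theta(m^{-\alpha})$. The case $\alpha=1/2$ is the square-root factorization [9].

**Example 3.3 (Partial cancellation).** For $\lambda\in[0,1]$, the matrix $B=(1-\lambda)S+\lambda I$ gives $v_t=z_t-\lambda z_{t-1}$, the noise of DP-$\lambda$CGD [8]. The noise of $\nu$-DP-FTRL [6] is also anti-correlated.

## 4 Deriving Minimax Rates

We use Assumptions 4.1–4.3 of [1], with the starting point at the origin.

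**Assumption 4.1 (Noise).** The vectors $z_t$ are independent and centered, and $\mathbb E\|z_t\|^2\le\sigma^2$.

**Assumption 4.2 (Smoothness).** The gradient of $f$ is $L$-Lipschitz.

**Assumption 4.3 (Convexity).** The function $f$ is convex and has a minimizer $x^\star$ with $\|x^\star\|\le D$.

The minimax error is

$$\mathcal R(B)=\sup_d\ \inf_{\text{algorithms}}\ \sup_{f,\ \text{law of }Z}\ \mathbb E f(\hat x)-f^\star .$$

We write $\mathcal R_{\rm iso}(B)$ for the same quantity with the law fixed to $z_t\sim\mathcal N(0,\sigma^2I_d/d)$.

### 4.1 Rates for PGD and Anti-PGD Noise

**PGD.** The classical rate is $LD^2/T^2+\sigma D/\sqrt T$ [10, 11]. Its two terms have separate lower bounds, one from a noiseless chain and one from mean estimation.

**Anti-PGD.** Gradient descent with stepsize $\gamma$ has error $O(D^2/(\gamma T)+L\gamma^2\sigma^2)$ [1, Proposition 4.5], which gives $T^{-2/3}$. Estimation is much faster. When one point is queried $m$ times, the running sums form a line plus independent noise, and its slope can be estimated with error $O(\sigma m^{-3/2})$. Feeding such estimates to an accelerated method suggests the error

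$$\frac{LD^2m^2}{T^2}+\frac{\sigma D}{m\sqrt T},$$

which is of order $1/T$ at $m=\sqrt T$. The two classical lower bounds give only $T^{-2}$ and $T^{-3/2}$.

**Difficulties in a matching lower bound.** We must show that each link of a chain consumes a whole window of queries. In the usual chain, a link is passed by a very small move along a hidden direction. An algorithm can make that move by scaling up a poor estimate of the direction, so weak information is enough. The hard function must prevent this while remaining smooth and convex.

### 4.2 Main Results and Analytic Techniques

**Theorem 4.4 (Minimax rate).** For every anti-correlated $B$,

$$\mathcal R(B)=\Theta\left(\min\left\{LD^2,\ \min_{1\le m\le T}\Big[\frac{LD^2m^2}{T^2}+\frac{\sigma D\,\bar\beta_m}{\sqrt T}\Big]\right\}\right),$$

with absolute constants. In particular, for Anti-PGD noise,

$$\mathcal R(I)=\Theta\left(\min\left\{LD^2,\ \frac{LD^2}{T^2}+\frac{(LD^2)^{1/3}(\sigma D)^{2/3}}{T}\right\}\right).$$

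This follows from two bounds that hold for every factorization. For weights $\theta\in\mathbb R^T$, define

$$\nu(\theta)=\Big\|\sum_t\theta_t(b_t-b_{t-1})\Big\| .$$

Assumption 4.1 gives $\mathbb E\|\sum_t\theta_tv_t\|^2\le\sigma^2\nu(\theta)^2$. We call $\theta$ a *contrast* if its positive entries sum to $1$ and its negative entries sum to $-1$.

**Theorem 4.5 (Upper bound).** Let $I_0<I_1<\dots<I_N$ be disjoint intervals in $\{1,\dots,T\}$. Suppose that $I_0$ supports weights $\theta^0$ with sum $1$, and that each $I_k$ with $k\ge1$ supports a contrast $\theta^k$ with $\nu(\theta^k)\le\nu$. Then

$$\mathcal R(B)\le\frac{4LD^2}{N^2}+\frac{2\sigma D\,\nu}{\sqrt N}+2\sigma D\,\nu(\theta^0).$$

For an interval $I$, let $I^-$ be $I$ without its last element. Define the *window sensitivity*

$$\kappa(I)=\sup\big\{\|C_{I^-,I^-}\,G\|_F:\ \text{every row of }G\text{ has norm at most }1\big\}.$$

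It is zero when $I$ is a singleton.

**Theorem 4.6 (Lower bound).** Suppose that $\{1,\dots,T\}$ is partitioned into $N$ intervals, each with $\kappa(I)\le\kappa$, where $\kappa>0$. Then

$$\mathcal R(B)\ge2^{-10}\min\Big\{\frac{LD^2}{N^2},\frac{\sigma D}{\kappa\sqrt N}\Big\},\qquad
\mathcal R_{\rm iso}(B)\ge2^{-10}\min\Big\{\frac{LD^2}{N^2},\frac{\sigma D}{\kappa N}\Big\}.$$

Both bounds hold in dimension $O(T^3\log 2T)$, with Gaussian noise whose law is known to the algorithm.

The proofs are in Appendix A. For the lower bound, each window receives its own block of coordinates and its own hidden direction. A move within the block is penalized in proportion to its component orthogonal to that direction. Scaling up a poor estimate therefore scales up the penalty as well. Distinct blocks are orthogonal, so the penalties do not accumulate in the smoothness constant.

The windows play a role similar to the restarts in [1]. At each boundary, the proof gives the algorithm all earlier gradients and noise vectors. By Theorem 4.4, the bound is still tight for anti-correlated noise.

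The hard functions cannot in general be quadratic.

**Proposition 4.7 (Quadratics).** If $B$ is anti-correlated and $f$ is known to be quadratic, then error $O(LD^2/T^2+\sigma D\bar\beta_T/\sqrt T)$ is attainable.

For fixed $L,D,\sigma$, we obtain the following rates.

| Noise | Minimax rate | Attainable on quadratics |
|---|---|---|
| PGD | $T^{-1/2}$ | $T^{-1/2}$ |
| Square root | $T^{-4/5}$ | $T^{-1}$ |
| Anti-PGD | $T^{-1}$ | $T^{-3/2}$ |
| $B=S^{1-\alpha}$ | $T^{-(1+2\alpha)/(2+\alpha)}$ | $T^{-(1+2\alpha)/2}$ |

The gap is polynomial for every $\alpha>0$. For Anti-PGD it persists under isotropic noise. Windows of length $m=\lceil T^{2/5}\rceil$ have $\kappa(I)\le m^{3/2}$, so Theorem 4.6 gives

$$\mathcal R_{\rm iso}(I)=\Omega(T^{-6/5}).$$

## 5 Finding Optimal Factorizations

As in [1], we now compare factorizations after setting $\sigma=\zeta\operatorname{sens}(C)$ for a fixed $\zeta$. Because Theorem 4.6 applies to all of them, we can optimize the factorization and the algorithm together.

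**Corollary 5.1.** With $\sigma=\zeta\operatorname{sens}(C)$,

$$\inf_{BC=S}\mathcal R(B)=\Theta\left(\min\left\{LD^2,\ \frac{LD^2}{T^2}+(LD^2)^{1/5}\Big(\frac{\zeta D}{T}\Big)^{4/5}\right\}\right).$$

This order is attained by $B=\frac1mS+(1-\frac1m)I$ for a suitable integer $m$.

Under this normalization, PGD noise has minimax rate $T^{-1/2}$ and Anti-PGD noise has rate $T^{-2/3}$, while a mixture of the two attains $T^{-4/5}$. The square-root factorization has $\operatorname{sens}(C)^2=\Theta(\log T)$, so it loses a factor $\log^{2/5}T$.

The exponent $4/5$ also arises for one-pass accelerated minibatch methods with independent noise [20]. The new part of the corollary is that no factorization and no algorithm can improve it under Assumptions 4.1–4.3. A better guarantee for a DP mechanism of this form must use something more, such as the isotropy of its noise.

## 6 Conclusion

We found the minimax rate of smooth convex optimization under anti-correlated noise. Cancellation helps only over the time that the algorithm spends on one gradient, and this time competes with the number of steps that acceleration needs. Two cases are not settled here. For isotropic Gaussian Anti-PGD noise, our bounds are $\Omega(T^{-6/5})$ and $O(T^{-1})$. For arbitrary $B$, Theorems 4.5 and 4.6 need not match.

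## A Proofs of Main Results

### A.1 Useful Facts

We use three standard facts.

**(F1) Moreau envelopes.** Let $h:\mathbb R^d\to\mathbb R$ be convex and let $a>0$. Then

$$\operatorname{env}h(x)=\min_y\Big\{a\,h(y)+\frac L2\|x-y\|^2\Big\}$$

is convex and $L$-smooth. The minimizer $y$, called the proximal point, is characterized by $\frac La(x-y)\in\partial h(y)$. The gradient of the envelope at $x$ is $L(x-y)$. Every minimizer of $h$ minimizes the envelope, with value $a\min h$.

**(F2) Spherical caps** [21]. If $u$ is uniform on the unit sphere of $\mathbb R^p$, $w$ is a fixed unit vector and $0<\eta\le1/2$, then $\Pr(\langle u,w\rangle>\eta)\le e^{-p\eta^2/2}$.

**(F3) Nets.** The unit sphere of $\mathbb R^r$ has a $1/2$-net of at most $5^r$ points.

### A.2 Proof of Theorem 4.5

**Gradient estimates.** Throughout $I_0$, query the origin and set

$$\hat g_0=\sum_t\theta^0_t\tilde g_t=\nabla f(0)+e,\qquad \mathbb E\|e\|\le\sigma\nu(\theta^0).$$

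Let $F(x)=f(x)+\langle e,x\rangle$. To estimate the gradient at a point $y_k$ during $I_k$, draw a fresh uniform sign $\varepsilon_k$. Query $y_k$ when $\varepsilon_k\theta^k_t>0$, and query the origin otherwise. Since $\theta^k$ is a contrast,

$$\hat g_k:=\hat g_0+\varepsilon_k\sum_t\theta^k_t\tilde g_t=\nabla F(y_k)+\xi_k,\qquad \xi_k=\varepsilon_k\sum_t\theta^k_tv_t .$$

The noise $v_t$ does not depend on the queries. With $s=\sigma\nu$, we therefore have

$$\mathbb E[\xi_k\mid Z,\varepsilon_1,\dots,\varepsilon_{k-1}]=0,\qquad \mathbb E\|\xi_k\|^2\le s^2. \tag{2}$$

**Accelerated steps.** We follow the analysis of [11]. Take $\gamma\le1/(4L)$, $\lambda_k=\gamma k$ and $\Lambda_k=\gamma k(k+1)/2$. Let $\Pi$ be the projection onto the ball of radius $D$. Starting from $q_0=\bar x_0=0$, set

$$y_k=\frac{\Lambda_{k-1}\bar x_{k-1}+\lambda_kq_{k-1}}{\Lambda_k},\qquad
q_k=\Pi(q_{k-1}-\lambda_k\hat g_k),\qquad
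\bar x_k=\frac{\Lambda_{k-1}\bar x_{k-1}+\lambda_kq_k}{\Lambda_k}.$$

Write $\Delta_k=F(\bar x_k)-F(x^\star)$. Apply smoothness between $y_k$ and $\bar x_k$, and convexity at $y_k$. Since $L\lambda_k^2/(2\Lambda_k)\le1/4$, this gives

$$\Lambda_k\Delta_k\le\Lambda_{k-1}\Delta_{k-1}+\lambda_k\langle\hat g_k-\xi_k,q_k-x^\star\rangle+\tfrac14\|q_k-q_{k-1}\|^2 .$$

The projection inequality and Young's inequality give, respectively,

$$\lambda_k\langle\hat g_k,q_k-x^\star\rangle\le\tfrac12\|q_{k-1}-x^\star\|^2-\tfrac12\|q_k-x^\star\|^2-\tfrac12\|q_k-q_{k-1}\|^2,$$

$$-\lambda_k\langle\xi_k,q_k-x^\star\rangle\le-\lambda_k\langle\xi_k,q_{k-1}-x^\star\rangle+\lambda_k^2\|\xi_k\|^2+\tfrac14\|q_k-q_{k-1}\|^2 .$$

By (2), $\langle\xi_k,q_{k-1}-x^\star\rangle$ has mean zero. Summing over $k$ yields $\Lambda_N\mathbb E\Delta_N\le D^2/2+s^2\sum_k\lambda_k^2$. Since $\|\bar x_N-x^\star\|\le2D$,

$$\mathbb Ef(\bar x_N)-f^\star\le\frac{D^2}{\gamma N^2}+\gamma Ns^2+2\sigma D\,\nu(\theta^0). \tag{3}$$

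Choose $\gamma=\min\{1/(4L),\,D/(sN^{3/2})\}$. ∎

### A.3 Proof of Theorem 4.6

Let $I_1<\dots<I_N$ be the intervals, and put $n=N+1$. We work in dimension $d=np$ and write $x=(x^1,\dots,x^n)$ with $x^j\in\mathbb R^p$. The integer $p>T$ is chosen at the end.

**The noise.** For the bound on $\mathcal R$, put $\sigma_0=\sigma$. For $t\in I_k$, let $z_t^k\sim\mathcal N(0,\sigma_0^2I_p/p)$, and let the other blocks of $z_t$ vanish.

For the bound on $\mathcal R_{\rm iso}$, put $\sigma_0=\sigma/\sqrt n$. Every block of the isotropic noise then has law $\mathcal N(0,\sigma_0^2I_p/p)$. The rest of the proof covers both cases.

**The function.** Set

$$a=\min\Big\{\frac{LD}{32n^{3/2}},\frac{\sigma_0}{8\kappa}\Big\},\qquad
\eta=\frac1{4n},\qquad \delta=\frac{4a}L,\qquad \rho=\frac D{2\sqrt n}.$$

These choices ensure that $(n+1)\delta\le\rho/2$. Draw independent uniform unit vectors $u_1,\dots,u_n\in\mathbb R^p$, and define

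$$K_j=\{w:\|w\|\le1,\ \langle w,u_j\rangle\le\eta\},\qquad
\phi_j(x)=\max_{w\in K_j}\langle w,x\rangle,\qquad
\psi_j(x)=\phi_j(x)-\langle u_j,x\rangle .$$

The function $\phi_j$ is convex, nonnegative and $1$-Lipschitz. The function $\psi_j$ is convex and $2$-Lipschitz. The set $K_j$ contains $-u_j$ and every unit vector orthogonal to $u_j$, so

$$\psi_j\le2\phi_j,\qquad\text{and}\qquad \psi_j(x)\ge0\ \text{ whenever }\ \langle u_j,x\rangle\le\|x\|/\sqrt2 . \tag{4}$$

Now let

$$h_i(x)=\psi_i(x^i)+2\sum_{j>i}\phi_j(x^j)-i\delta,\qquad
h=\max\{-\rho,h_1,\dots,h_n\},\qquad f=\operatorname{env}h .$$

The first part of (4) implies

$$h_k(x)-h_i(x)\ge\psi_k(x^k)+\delta\qquad\text{for all } i>k. \tag{5}$$

Take $x^\star=\frac D{\sqrt n}(u_1,\dots,u_n)$. Since $\phi_j(u_j)=\eta$, we have $h_i(x^\star)\le(2n\eta-1)D/\sqrt n=-\rho$ for every $i$. By (F1), $f$ satisfies Assumptions 4.2 and 4.3, and $f^\star=-a\rho$.

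**Truncated functions.** For $1\le k\le n$, define

$$h^{(k)}(x)=\max_{i\le k}\Big\{\psi_i(x^i)+2\sum_{i<j\le k}\phi_j(x^j)-i\delta\Big\}+2\sum_{j>k}\|x^j\|,\qquad f_k=\operatorname{env}h^{(k)} .$$

The function $f_k$ depends only on $u_1,\dots,u_k$. Since $h^{(k)}$ is $2$-Lipschitz in each block, each block of $\nabla f_k$ has norm at most $2a$.

Call $x$ **$k$-blocked** if

$$\langle u_k,x^k\rangle\le\|x^k\|/\sqrt2\qquad\text{and}\qquad\langle u_j,x^j\rangle\le\eta\|x^j\|\ \text{ for all }j>k .$$

**Lemma A.1.** If $x$ is $k$-blocked, then $\nabla f(x)=\nabla f_k(x)$ and $f(x)-f^\star\ge a\rho/2$.

*Proof.* Let $y$ be the proximal point of $x$ for $h^{(k)}$, and let $g=\frac La(x-y)\in\partial h^{(k)}(y)$.

Each block $j>k$ separates from the rest of the proximal problem and is solved by soft thresholding. Thus $g^j$ is a nonnegative multiple of $x^j$, with $\|g^j\|\le2$ and $\langle g^j,y^j\rangle=2\|y^j\|$. Because $x$ is $k$-blocked, $g^j/2\in K_j$. It follows that $\phi_j(y^j)=\|y^j\|$ and $g^j/2\in\partial\phi_j(y^j)$.

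The function $\max_{i\le k}h_i$ is obtained from $h^{(k)}$ by replacing $\|x^j\|$ with $\phi_j(x^j)$ for $j>k$. It therefore has $g$ as a subgradient at $y$.

Next, $\|x^k-y^k\|\le2a/L$, so (4) gives $\psi_k(y^k)\ge-4a/L=-\delta$. By (5), $h_k(y)\ge h_i(y)$ for all $i>k$. Also,

$$h_k(y)\ge-(k+1)\delta\ge-\rho/2 .$$

Hence the inequality $h\ge\max_{i\le k}h_i$ is an equality at $y$, and so $g\in\partial h(y)$. By (F1), $y$ is also the proximal point of $x$ for $h$. This gives $\nabla f(x)=\nabla f_k(x)$ and $f(x)\ge a\,h(y)\ge-a\rho/2$. ∎

**A virtual run.** Fix an algorithm. Run it with the same internal randomness and the same noise as in the real run, but use $\nabla f_k$ in place of $\nabla f$ during $I_k$. From here on, $x_t$ and $\hat x$ denote the queries and the output of this virtual run.

**Lemma A.2.** For each $k\le N$,

$$\Pr\big(\langle u_k,x_t^k\rangle>\|x_t^k\|/\sqrt2\ \text{ for some }t\in I_k\big)\le5^{T/2}e^{-p/32}.$$

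*Proof.* Write $I=I_k$ and $u=u_k$, and let $E$ be the event in the statement. Condition on the internal randomness, on $u_1,\dots,u_{k-1}$, and on all noise entries except $(z_t^k)_{t\in I^-}$. This fixes all gradients before $I$ and leaves $u$ uniform.

*What the algorithm sees.* Outside block $k$, the vector $\nabla f_k(x)$ depends on $u$ only through $\langle u,x^k\rangle$. To see this, suppose $u'$ has the same inner product with $x^k$. The reflection of block $k$ that exchanges $u$ and $u'$ fixes $x$ and carries one version of $f_k$ to the other. It leaves the other blocks of the gradient unchanged.

In block $k$, row $t\in I^-$ of (1) equals a fixed vector plus

$$W_t=\mu_t+z_t^k,\qquad \mu_t=\sum_{s\in I,\ s\le t}C_{ts}\,\big(\nabla f_k(x_s)\big)^k .$$

Each query $x_t$ with $t\in I$ is therefore a fixed function of the earlier $W_s$ and the earlier scalars $\langle u,x_s^k\rangle$. We use these functions to define the queries, the vectors $\mu_t$ and the event $E$ for every value of $(u,W)$. Then $\mu_t$ depends only on $u$ and $(W_s)_{s<t}$. By the definition of $\kappa(I)$, we always have

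$$\sum_{t\in I^-}\|\mu_t\|^2\le4a^2\kappa^2\le\sigma_0^2/16 . \tag{6}$$

*Removing the signal.* Let $P$ be the law of $(u,W)$. Let $Q$ be the law under which $u$ is uniform and the $W_t$ are independent $\mathcal N(0,\sigma_0^2I_p/p)$ vectors, independent of $u$. Multiplying the conditional Gaussian densities gives

$$\frac{dP}{dQ}=\exp\Big(\frac p{\sigma_0^2}\sum_{t\in I^-}\big(\langle\mu_t,W_t\rangle-\tfrac12\|\mu_t\|^2\big)\Big).$$

Its square equals the corresponding density with $2\mu_t$ in place of $\mu_t$, multiplied by $\exp(p\sum_t\|\mu_t\|^2/\sigma_0^2)$. Hence (6) gives

$$\mathbb E_Q\big(dP/dQ\big)^2\le e^{p/16}.$$

*The event under $Q$.* Let $r=|I|$. Orthonormalize the vectors $(x_t^k)_{t\in I}$ in order, obtaining $e_1,\dots,e_r$. When a query lies in the span of the earlier $e_i$, choose the next orthonormal vector by a fixed rule.

Each $e_i$ is determined by $W$ and $\langle u,e_1\rangle,\dots,\langle u,e_{i-1}\rangle$. Under $Q$, conditionally on these quantities, the remaining component of $u$ is uniform on a sphere in $\{e_1,\dots,e_{i-1}\}^\perp$. This follows by induction on $i$. Consequently, $U=(\langle u,e_i\rangle)_{i\le r}$ has the law of the first $r$ coordinates of a uniform unit vector.

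On $E$ we have $\|U\|>1/\sqrt2$. Some point of the net in (F3) then has inner product at least $\frac78\|U\|>\frac12$ with $U$. By (F2), $Q(E)\le5^Te^{-p/8}$. Cauchy–Schwarz now gives

$$P(E)\le\big(5^Te^{-p/8}\,e^{p/16}\big)^{1/2}=5^{T/2}e^{-p/32}. \qquad ∎$$

**Combining the windows.** In the virtual run, the queries in $I_k$ are independent of $u_j$ for $j>k$, and $\hat x$ is independent of $u_n$. Consider the event that every query in every $I_k$ is $k$-blocked and that $\hat x$ is $n$-blocked. By (F2) and Lemma A.2, it fails with probability at most

$$(T+1)\,n\,e^{-p/(32n^2)}+N\,5^{T/2}e^{-p/32}.$$

This is at most $1/2$ for some $p=O(T^2\log2T)$.

On this event, Lemma A.1 and induction on $t$ show that the real and virtual runs coincide, and that the error is at least $a\rho/2$. The expected error of the real run is therefore at least

$$\frac{a\rho}4=\min\Big\{\frac{LD^2}{256n^2},\frac{\sigma_0D}{64\kappa\sqrt n}\Big\}.$$

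Some fixed choice of $u_1,\dots,u_n$ gives at least this average error. Substituting $n\le2N$ and the two values of $\sigma_0$ proves both bounds. ∎

### A.4 Proof of Theorem 4.4

Extend $\beta$ by $\beta_k=0$ for $k<0$ and for $k\ge T$.

**Lemma A.3.** Let $B$ be anti-correlated and let $1\le m\le T$.

1. Every interval of length at most $m$ has $\kappa(I)\le2\sqrt m/\bar\beta_m$.
2. Every interval of length $2m$ supports nonnegative weights $\theta$ with sum $1$ and $\nu(\theta)\le\bar\beta_m\sqrt{2/m}$.

*Proof.* For part 1, note that $C$ is Toeplitz, with coefficients determined by

$$\sum_{j=0}^kc_j\beta_{k-j}=1 .$$

We use this identity to define $c_k$ for all $k\ge0$. Then $c_0=1$. Subtracting consecutive identities gives $c_k=\sum_{j<k}c_j(\beta_{k-1-j}-\beta_{k-j})$, so $c_k\ge0$ by induction. Summing the identities over $k\le2m-2$ gives the renewal bound of [22]:

$$\Big(\sum_{j<m}c_j\Big)\Big(\sum_{i<m}\beta_i\Big)\le2m .$$

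Each row of $C_{I^-,I^-}G$ thus has norm at most $2/\bar\beta_m$, and there are at most $m$ rows.

For part 2, let the interval be $(t_0,t_0+2m]$ and take

$$\theta=\frac1{m^2}\sum_{i=0}^{m-1}\mathbf 1_{(t_0+i,\ t_0+m+i]} .$$

Put $H(r)=\sum_{i=0}^{m-1}\beta_{r+i}$. By telescoping, coordinate $s$ of $\sum_t\theta_t(b_t-b_{t-1})$ equals

$$\frac{H(t_0+m-s)-H(t_0-s)}{m^2}.$$

The sequence $H$ is nonnegative, nondecreasing for $r\le0$ and nonincreasing for $r\ge0$. Therefore

$$|H(r+m)-H(r)|\le H(0),\qquad \sum_r|H(r+m)-H(r)|\le2mH(0).$$

Since $H(0)=m\bar\beta_m$, we get $\nu(\theta)^2\le2mH(0)^2/m^4=2\bar\beta_m^2/m$. ∎

Write $A_m=LD^2m^2/T^2$ and $Q_m=\sigma D\bar\beta_m/\sqrt T$.

**Upper bound.** Returning the origin gives error at most $LD^2/2$. This proves the cap, and it is $O(A_m)$ when $m>T/8$.

Suppose $m\le T/8$, and let $M=\lfloor T/4\rfloor\ge m$. Apply Lemma A.3(2) to the first $2M$ steps. Since $\bar\beta_M\le\bar\beta_m$ and $M\ge T/8$, we obtain $\nu(\theta^0)\le4\bar\beta_m/\sqrt T$.

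The remaining steps contain $N=\lfloor T/(8m)\rfloor\ge T/(16m)$ disjoint intervals of length $4m$. In each, take the difference of the weights that Lemma A.3(2) gives on its two halves. This is a contrast with $\nu\le2\bar\beta_m\sqrt{2/m}$. Theorem 4.5 now yields

$$\mathcal R(B)\le1024A_m+31Q_m .$$

**Lower bound.** Apply Theorem 4.6 with singleton intervals and $\kappa\to0$. Apply it again with $N=\lceil T/m\rceil\le2T/m$ intervals of length at most $m$, using Lemma A.3(1). With $c=2^{-12}$, we obtain

$$\mathcal R(B)\ge cA_1,\qquad \mathcal R(B)\ge c\min\{A_m,Q_m\}\quad\text{for all }1\le m\le T. \tag{7}$$

For any nonnegative numbers $Q_m$, the bounds (7) imply

$$\mathcal R(B)\ge\frac c8\min\Big\{LD^2,\ \min_m(A_m+Q_m)\Big\}. \tag{8}$$

To see this, let $m$ be the largest index with $A_m\le Q_m$.

- If there is no such index, then $A_1+Q_1\le2A_1$.
- If $m=T$, then $\mathcal R(B)\ge cLD^2$.
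- Otherwise, $A_{m+1}+Q_{m+1}\le2A_{m+1}\le8A_m$.

This proves the general formula. For Anti-PGD, substitute $\bar\beta_m=1/m$. The two terms balance at $m=(\sigma/(LD))^{1/3}\sqrt T$, which we round and clip to $[1,T]$. ∎

### A.5 Proof of Proposition 4.7

For $T<4$, return the origin. Otherwise, form $\hat g_0$ on the first $2M$ steps, with $M=\lfloor T/4\rfloor$. Since $M\bar\beta_M\le T\bar\beta_T$, Lemma A.3(2) gives $\nu(\theta^0)=O(\bar\beta_T/\sqrt T)$.

Use each of the remaining $N\ge T/2$ queries for one step of the method in Appendix A.2. At the time $t$ assigned to step $k$, query $\varepsilon_kRy_k$, where $R$ is large. Because $\nabla f$ is affine,

$$\hat g_0+\frac{\varepsilon_k}R(\tilde g_t-\hat g_0)=\nabla F(y_k)+\frac{\varepsilon_k}R(v_t-e).$$

Thus (2) holds with $s\to0$ as $R\to\infty$, uniformly over $f$ and the noise law. Apply (3) with $\gamma=1/(4L)$ and $R$ sufficiently large. ∎

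### A.6 Proof of Corollary 5.1

For every factorization, the triangle inequality over the columns of $C$ gives $\kappa(I)\le|I|\operatorname{sens}(C)$. Theorem 4.6 then gives (7) with $Q_m=\zeta D/\sqrt{mT}$, and hence (8).

Conversely, take $B=\frac1mS+(1-\frac1m)I$. It has $\bar\beta_m\le2/m$. The coefficients of $C$ are $(1-1/m)^k$, so $\operatorname{sens}(C)^2\le m$. Theorem 4.4 gives $\mathcal R(B)=O(\min\{LD^2,A_m+Q_m\})$.

The two terms balance at $m=(\zeta/(LD))^{2/5}T^{3/5}$. Rounding and clipping to $[1,T]$ gives the stated rate. ∎

## B Applying Theorems 4.5 and 4.6 to Special Cases

Two further examples from [1] fall outside Theorem 4.4, but the general bounds still match for them.

**Chess-PGD.** Here $B_{ts}=\sqrt2$ when $t-s$ is even and nonnegative, and $B_{ts}=0$ otherwise. The matrix $C$ has entries $1/\sqrt2$ on its diagonal and first subdiagonal, so $\kappa(I)\le\sqrt{2|I|}$. For the lower bound, apply Theorem 4.6 with one interval and with singletons.

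For the upper bound, note that $v_{t-1}+v_t=\sqrt2z_t$. The contrast $(\frac12,\frac12,-\frac12,-\frac12)$ therefore has $\nu=1$. Uniform weights on the first $2M$ steps, with $M=\lfloor T/4\rfloor$, have $\nu=1/\sqrt{2M}$. Hence

$$\mathcal R(B)=\Theta\Big(\min\Big\{LD^2,\ \frac{LD^2}{T^2}+\frac{\sigma D}{\sqrt T}\Big\}\Big).$$

Constant-stepsize gradient descent diverges under this noise [1, Appendix A], yet the minimax rate is the same as for PGD noise.

**Tree aggregation.** Consider the basic binary tree mechanism, without Honaker's variance reduction. Row $t$ of $C$ is the indicator of $(t-\ell(t),t]$, where $\ell(t)$ is the largest power of two dividing $t$.

An aligned dyadic interval of length $m$, or an initial part of one, has $\kappa(I)^2\le\sum_{t<m}\ell(t)^2\le m^2$. This gives (7) with $Q_m=\sigma D/\sqrt{mT}$. Rounding $m$ to a power of two changes only the constant.

For the upper bound, row $t$ of $C$ divided by $\ell(t)$ gives weights with sum $1$ and $\nu=1/\ell(t)$. Use $t=M$ for $\theta^0$, where $M$ is the largest power of two not exceeding $T/2$. If $m$ is a power of two with $4m\le M$, split $(M,2M]$ into intervals of length $4m$. Each contains two disjoint rows with $\ell(t)=m$, and the difference of their weights is a contrast with $\nu=\sqrt2/m$. For larger $m$, return the origin. Altogether,

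$$\mathcal R(B)=\Theta\Big(\min\Big\{LD^2,\ \frac{LD^2}{T^2}+(LD^2)^{1/5}\Big(\frac{\sigma D}T\Big)^{4/5}\Big\}\Big).$$
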